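# Random k-Median Problems Are Hard to Solve Exactly if Lattice Problems Are Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Cooper, Cornuéjols and Frieze showed that LP-based branch and bound almost surely needs $n^{\Omega(k)}$ nodes on random k-median problems, for a range of values of $k$. We give lower bounds for *all* exact algorithms in two of their models, the uniform cost model and the graphical model. We assume only that approximating short lattice vectors requires quantum circuits of exponential size in the *worst case*. Under this hypothesis, every exact algorithm almost surely takes $n^{\Omega(k/\log k)}$ steps in the uniform cost model, for $k$ between a large constant and $\log n$. It takes superpolynomial time for $\log n\le k\le n^{1-\varepsilon}$. Similar bounds hold for a range of random graphs and of simple plant location problems. Under the same hypothesis, a polynomial-time lower bound on the domination number is almost surely $O(\log\log n\,\log\log\log n)$ on the random graph $G_n(1/2)$, where the true value has order $\log n$.

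## 1. Introduction

A lower bound for branch and bound leaves open whether the difficulty lies in the instances or in the method. Another relaxation, or an unrelated algorithm, might solve the same instances quickly. NP-hardness does not exclude this, because the instances built in NP-hardness proofs are not random. In this paper we address the question for two classical random models of the k-median problem, by reducing a worst-case problem to them.

Given costs $d_{ij}\ge 0$, $1\le i,j\le n$, and an integer $k$, the k-median problem is to compute

$$z_{IP}=\min_{|S|=k}\ \sum_{i=1}^n\ \min_{j\in S}d_{ij}.$$

Its usual relaxation is

$$z_{LP}=\min\Big\{\sum_{i,j}d_{ij}y_{ij}:\ \sum_j y_{ij}=1,\ \ \sum_j x_j=k,\ \ 0\le y_{ij}\le x_j\le 1\Big\}.$$

In the *uniform cost model* the $d_{ij}$ are independent and uniform on $[0,1]$. In the *graphical model* they are the shortest path distances in the random graph $G_n(p)$. Ahn, Cooper, Cornuéjols and Frieze [1] determined the gap $1-z_{LP}/z_{IP}$ in both. It is asymptotic to $(k-1)/2k$ in the first model when $k=o(n/\log n)$, and it can approach $1/(1+e)$ in the second. Their Theorems 5 and 9 give the $n^{\Omega(k)}$ lower bound for algorithms that branch on the $x_j$ and prune with $z_{LP}$.

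We call an algorithm $B$ a *bounding procedure* if it returns a number $z_B\le z_{IP}$ on every instance. It may use random choices, provided that its bound is always valid. Linear and semidefinite relaxations are bounding procedures, and so is branch and cut with any cuts and any branching rule. An *exact algorithm* always returns $z_{IP}$. If it is stopped after $T$ steps and made to return 0 when unfinished, it becomes a bounding procedure with running time $T$.

Running time is measured on a Turing machine, which reads real data one digit at a time. Logarithms are natural. A statement holds *almost surely* (a.s.) if its failure probabilities are summable over $n$.

Our assumption concerns lattices. For a lattice $\Lambda\subset\mathbb R^m$ of full rank, let $\lambda_i(\Lambda)$ be the least radius of a ball about the origin that contains $i$ linearly independent lattice vectors.

**Hypothesis L.** There are constants $c_0,C_0>0$ with the following property for all large $m$. No quantum circuit of size $2^{c_0m}$ can, for every integer basis with entries of at most $m^{C_0}$ bits, find with probability at least $2/3$ a set of $m$ linearly independent lattice vectors of length at most $m^7\lambda_m$.

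This is exponential worst-case hardness of the shortest independent vectors problem, a standard assumption in lattice cryptography. To our knowledge, all known classical and quantum algorithms with a polynomial approximation factor take time $2^{\Omega(m)}$. All the results described below assume Hypothesis L.

First we study the uniform cost model. Let $k_0\le k\le n^{1-\varepsilon}$, where $k_0$ is a constant, and put $\kappa=\min(k,\log n)$. We show that every exact algorithm a.s. takes $n^{\Omega(\kappa/\log\kappa)}$ steps. For $k\le\log n$, the exponent is within a factor $O(\log k)$ of that of complete enumeration. For fixed $k$, the bound extends to heuristics that miss the optimum with probability less than $n^{-K}$, where $K$ depends on $k$.

In the graphical model we prove the same bound for exact algorithms, with $\kappa=\min(k,\log n/\log\log n)$. It covers the parameters of Theorem 5 of [1] once $k$ exceeds a constant. We also find a range in which the LP relaxation cannot be improved at all. If $n^{\varepsilon-1}\le p\le 1/2$ and $(\log\log n)^2\le kp=o(\log n)$, then every polynomial-time bounding procedure a.s. has $z_B\le z_{LP}$, although $z_{IP}-z_{LP}\ge n^{1-o(1)}$. This follows from a theorem on certifying the domination number. In Section 5 we treat the simple plant location problem.

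The proofs hide an unusually good solution in an instance that looks random. This approach to hardness of certification is known as quiet planting; see Bandeira, Kunisky and Wein [3]. Kunisky and Yu [12] apply it to random regular graphs under an average-case conjecture. Kühnemann, Polak and Rosen [11] plant orthogonal vectors so that every proper part of the solution looks random, and conjecture that the result is hard. Our planted relations share that property. Unconditional lower bounds are known for restricted methods, such as branch and bound with general disjunctions on random formulas [7]. Reductions from worst-case problems are known for counting cliques in random graphs [4] and, starting from lattices, for number partitioning [15] and k-SUM [5]. The last of these also has the exponent $k/\log k$. We know of no earlier reduction from a worst-case problem to these random k-median models or to domination in $G_n(p)$.

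We build on Regev's reduction [14] from lattice problems to learning with errors (LWE). The closest earlier step is the reduction of Gupte, Vafa and Vaikuntanathan [9] from LWE to LWE with sparse secrets, which develops ideas of [8] and [13]. Our Lemma 4 is a variant of it. With the usual polynomial modulus, this route gives an exponent of order $k/\log\log n$, which says nothing for fixed $k$. We obtain $k/\log k$ by using a modulus that depends only on $k$. The noise then wraps around the modulus many times and leaves a signal of size $n^{-\Theta(1)}$. This is enough because $z_{IP}$ is very sharply concentrated.

We close this section with the known results that we need.

**Lemma 1.** Let $Y_1,\dots,Y_n\ge0$ be independent, with sum $Z$.

(a) If $Y_i\le L$ for all $i$, each of the events $Z-EZ\ge t$ and $Z-EZ\le -t$ has probability at most $\exp(-2t^2/nL^2)$.

(b) If the $Y_i$ are identically distributed with mean $\mu$, then
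$$\Pr(Z\le(1-\delta)n\mu)\le\exp\big(-\delta^2n\mu^2/2E(Y_1^2)\big).$$

Part (a) is Hoeffding's inequality [10]. Part (b) follows from Markov's inequality and the bound $\exp(-x)\le1-x+x^2/2$ for $x\ge0$.

Let $N_\alpha$ be the normal distribution with mean 0 and variance $\alpha^2/2\pi$. We call $\alpha$ its *width*. If $e$ has this distribution, then $E\cos 2\pi e=\exp(-\pi\alpha^2)$.

Let $D_{\Lambda,\rho}$ be the distribution on $\Lambda$ with probabilities proportional to $\exp(-\pi\|v\|^2/\rho^2)$. Let $\Lambda^*$ be the dual lattice, and let $\eta$ be the least $\rho$ with $\sum_{y\in\Lambda^*\setminus 0}\exp(-\pi\rho^2\|y\|^2)\le2^{-m}$. Distances between distributions are in total variation.

**Lemma 2** (Regev [14]).

(a) $\sqrt{m\log2/\pi}\,/\lambda_1(\Lambda^*)\le\eta\le O(\sqrt m)\,\lambda_m(\Lambda)$.

(b) If $\rho>2^{2m}\lambda_m(\Lambda)$, then $D_{\Lambda,\rho}$ can be sampled to within $2^{-\Omega(m)}$ in polynomial time.

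(c) Let $q$ be a positive integer, $\alpha>0$, $\rho\ge\sqrt2q\eta$ and $\|w\|\le\alpha q/(\sqrt2\rho)$. Draw $v$ from $D_{\Lambda,\rho}$ and $e$ from $N_{\alpha/\sqrt2}$. Then $(v\bmod q\Lambda,\ \langle w,v\rangle/q+e)$ is within $O(2^{-m})$ of a uniform coset paired with an independent centered normal variable of squared width $(\rho\|w\|/q)^2+\alpha^2/2$.

(d) Let $\delta<\lambda_1(\Lambda^*)/2$. Suppose that an oracle returns the nearest point of $\Lambda^*$ to any point within $\delta$ of $\Lambda^*$. Then a polynomial-time quantum algorithm samples $D_{\Lambda,\sqrt m/(\sqrt2\delta)}$ to within $2^{-\Omega(m)}$.

(e) Let $\varphi\ge\sqrt2\eta$. Given a sampler for $D_{\Lambda,\rho}$ for all $\rho>\varphi$, one can find $m$ independent lattice vectors of length at most $2\sqrt m\,\varphi$ in polynomial time, with probability $1-o(1)$.

In the numbering of [14], (a) is Lemma 2.12 with Claim 2.13, (b) is Lemma 3.2, (c) is Claim 3.8 with Corollary 3.10, (d) is Lemma 3.14 with the error bound from its proof, and (e) is Lemma 3.17.

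Unless called quantum, circuits below are classical and may use random bits. Parameters such as $k$, $p$ and thresholds are built into them. The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities. As in [14], we suppress the rounding of real numbers, whose effect on the probabilities can be made exponentially small at polynomial cost.

## 2. A hidden relation in a random matrix

This section concerns matrices $\xi$ with entries in $\mathbb R/\mathbb Z$. They have at most $n$ rows and $rN\le n$ columns, and the columns form $r\ge2$ blocks of size $N$. Under the distribution $\mathcal U$, all entries are independent and uniform.

Under the distribution $\mathcal P_\beta$, we first choose a set $J=\{j_1,\dots,j_r\}$ containing one random column from each block. The entries outside column $j_r$ are independent and uniform. Column $j_r$ is determined by

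$$\xi_{ij_1}+\dots+\xi_{ij_r}=e_i \pmod 1,\tag{1}$$

where the $e_i$ are drawn independently from $N_\beta$.

**Theorem 1.** Assume Hypothesis L and fix $\varepsilon>0$. There is a constant $C$ such that the following holds for all large $n$. Suppose that $N\ge n^\varepsilon$, $(10\log n)^{-1}\le\beta^2\le\log n$, $h\ge1$ and

$$Ch\log\frac{r\log n}{\beta^2}\ \le\ r\ \le\ \log n.\tag{2}$$

Then every circuit of size $n^h$ has advantage less than $n^{-2}$ between $\mathcal P_\beta$ and $\mathcal U$.

The proof uses two lemmas. Let $q$ be a prime and put $\alpha=4\sqrt m/q$. An *LWE sample* with secret $s\in\mathbb Z_q^m$ is a pair

$$(a,\ \langle a,s\rangle/q+e \bmod 1),$$

where $a$ is uniform in $\mathbb Z_q^m$ and $e$ is drawn from $N_\alpha$. The *LWE problem* is to distinguish independent samples that share a uniformly random secret from uniform pairs.

Regev's theorem is stated for $\alpha<1$ and polynomially many samples. We need large $\alpha$ and exponentially many samples, so we go through his argument with these parameters.

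**Lemma 3.** Assume Hypothesis L. There is $c_1>0$ such that, for all large $m$ and all primes $11\le q\le m^5$, no circuit of size $2^{c_1m}$ has advantage $2^{-c_1m}$ for the LWE problem.

*Proof.* Suppose that there is such a circuit, and write $M=2^{c_1m}$. The constants implicit below do not depend on $c_1$, which we take small.

*Finding the secret.* Adding $\langle a,t\rangle/q$ to the second component of each sample changes the secret from $s$ to $s+t$. It leaves uniform pairs uniform. Run the circuit $O(mM^2)$ times, each time with fresh samples and a fresh random $t$. For every $s$, the frequency of acceptance then distinguishes LWE samples from uniform pairs with error $2^{-m}$.

To test whether $s_i=y$, choose a uniform $u\in\mathbb Z_q$ for each sample, add $u$ to $a_i$, and add $uy/q$ to the second component. If $y=s_i$, the result is again an LWE sample. Otherwise its error is $u(y-s_i)/q+e$, independently of the new first component. As $q$ is prime, the only nonzero Fourier coefficients of this error modulo 1 are $\exp(-16\pi mj^2)$, at the frequencies $jq$. The pair is therefore within $2^{-m}$ of uniform. Testing all $i$ and $y$ gives a *solver* of size $M_1=(mM)^{O(1)}$ that finds any secret with probability at least $0.9$.

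*Finding nearest points.* Let $\rho\ge\sqrt2q\eta$ and $\delta=\alpha q/(\sqrt2\rho)$. Since $q\ge11$, Lemma 2(a) gives $\delta\le\alpha/2\eta<\lambda_1(\Lambda^*)/2$. Suppose that we have samples $v$ from $D_{\Lambda,\rho}$ and a point $x=y+w$, with $y\in\Lambda^*$ and $\|w\|\le\delta$.

Let $a$ be the coefficient vector of $v$ in the given basis, and $s$ that of $y$ in the dual basis, both modulo $q$. For $e$ drawn from $N_{\alpha/\sqrt2}$,

$$\langle x,v\rangle/q+e=\langle a,s\rangle/q+\big(\langle w,v\rangle/q+e\big)\pmod1.$$

By Lemma 2(c), this is within $O(2^{-m})$ of an LWE sample, except that the squared width of its error is $(1+\tau)\alpha^2/2$, where $\tau=\|w\|^2/\delta^2$.

Guess a value $\tau'\in[0,1]$ within $1/(100M_1)$ of $\tau$, and add a normal error of squared width $(1-\tau')\alpha^2/2$. A batch of $M_1$ samples is then within $0.1$ of a batch of LWE samples. A majority vote over $m$ runs of the solver finds $s$ with probability $1-2^{-\Omega(m)}$.

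Choose $y_0\in\Lambda^*$ with coefficients congruent to $s$. The point $(x-y_0)/q$ is at distance $\|w\|/q$ from $\Lambda^*$, so we can repeat the step with $\tau'/q^2$ in place of $\tau'$. After $m$ rounds the distance is less than $q^{-m}\lambda_1(\Lambda^*)/2$. Babai's algorithm [2], which has approximation factor $2^{m/2}$, now finds the nearest point, and this determines $y$.

We try all $O(M_1)$ guesses. The correct answer is recognized as the only point of $\Lambda^*$ within $\delta$ of $x$. The queries in Lemma 2(d) have polynomially many bits. Hence, after polynomially many independent repetitions, a union bound shows that one set of samples and random bits answers all possible queries correctly with probability $1-2^{-m}$. We thus have an oracle for Lemma 2(d), of size $(mM)^{O(1)}$.

*Iterating.* We have $\sqrt m/(\sqrt2\delta)=\rho/4$. So $(mM)^{O(1)}$ samples from $D_{\Lambda,\rho}$ yield equally many from $D_{\Lambda,\rho/4}$. Starting from Lemma 2(b), we reach any $\rho\ge\sqrt2q\eta$ in polynomially many stages. The total error is $(mM)^{O(1)}2^{-\Omega(m)}=o(1)$.

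By Lemma 2(e) and (a), we obtain $m$ independent vectors of length $O(qm)\lambda_m\le m^7\lambda_m$. The quantum circuit has size $(mM)^{O(1)}$, which contradicts Hypothesis L when $c_1$ is small. □

Hypothesis L is used only through Lemma 3. All our results therefore also hold if one assumes its conclusion, a statement about classical circuits.

**Lemma 4.** Suppose that $m\le n$, $q\le m^5$ and $\alpha\le\beta/r$. If a circuit of size $T$ has advantage $\Delta$ between $\mathcal P_\beta$ and $\mathcal U$, then a circuit of size $(nT)^{O(1)}$ has advantage at least $\big(\Delta-(q^m/N^r)^{1/2}\big)/2n$ for the LWE problem.

*Proof.* Consider matrices of the form

$$\xi_{ij}=\langle a_j,s_i\rangle/q+e_{ij}\pmod 1,\tag{3}$$

with independent uniform $s_i\in\mathbb Z_q^m$ and independent normal errors $e_{ij}$. Call (3) an *LWE matrix* if the $a_j$ are independent and uniform and the errors have width $\alpha$.

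An advantage $\Delta'$ between LWE matrices and uniform matrices gives an advantage $\Delta'/n$ for the LWE problem. To see this, change the rows one at a time. Given pairs $(a_j,b_j)$, use the $b_j$ as row $i$, generate the earlier rows from the $a_j$ by (3), and take the later rows uniform.

Now define two distributions by (3), both with errors of width $\beta/\sqrt r$. In $\mathcal Q_0$ the $a_j$ are independent and uniform. In $\mathcal Q_1$ we choose $J$ at random, and take the $a_j$ uniform subject to $\sum_{j\in J}a_j=0$. We compare $\mathcal U,\mathcal Q_0,\mathcal Q_1,\mathcal P_\beta$ in turn.

(i) Adding independent errors of squared width $\beta^2/r-\alpha^2$ sends an LWE matrix to $\mathcal Q_0$ and a uniform matrix to $\mathcal U$.

(ii) Let $Z$ count the sets $J$, with one column in each block, for which $\sum_{j\in J}a_j=0$. The density of $(a_j)$ under $\mathcal Q_1$ relative to $\mathcal Q_0$ is $Z/EZ$, where $EZ=N^r/q^m$. Under $\mathcal Q_0$ the events counted by $Z$ are pairwise independent, since each of two distinct sets has a column not in the other. Thus $\operatorname{Var}Z\le EZ$, and the distance between $\mathcal Q_0$ and $\mathcal Q_1$ is at most $(q^m/N^r)^{1/2}$.

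(iii) Under $\mathcal Q_1$, equation (1) holds with $e_i=\sum_{j\in J}e_{ij}$, which has width $\beta$. Given $J$, the $a_j$ with $j\ne j_r$ are independent and uniform. Given also $e_i$, the vector $(e_{ij_1},\dots,e_{ij_{r-1}})$ is normal with covariance matrix

$$\frac{\beta^2}{2\pi r}\Big(I-\frac1r\mathbf 1\mathbf 1^T\Big).$$

The least eigenvalue of this matrix is $\beta^2/(2\pi r^2)\ge\alpha^2/2\pi$. Hence the errors $(e_{ij})_{j\ne j_r}$ can be written as the sum of two vectors. The first has independent $N_\alpha$ coordinates and is independent of $e_i$ and of the second. The second, $w_i$, has an explicit normal distribution given $e_i$.

Now take a matrix with $rN-1$ columns. Draw $J$ and the pairs $(e_i,w_i)$, add $w_i$ to row $i$, and insert column $j_r$ according to (1). This sends an LWE matrix to $\mathcal Q_1$ and a uniform matrix to $\mathcal P_\beta$.

By (ii), the circuit has advantage at least $\big(\Delta-(q^m/N^r)^{1/2}\big)/2$ in comparison (i) or in comparison (iii). The lemma follows. □

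*Proof of Theorem 1.* Put $Q=r\log n/\beta^2$, so that $2\le r\le Q\le10\log^3n$. Choose a prime $q$ with $4Q^{3/2}\le q\le8Q^{3/2}$, and let $m=\lceil C'h\log n\rceil$ for a large constant $C'$. Then $11\le q\le m^5$ for large $n$, and $q\le Q^5$.

If $C$ is large in terms of $C'$ and $\varepsilon$, then (2) gives $m\le r\log n$ and $q^m\le n^{\varepsilon r/2}$. Therefore

$$\alpha\le\frac{\sqrt{r\log n}}{Q^{3/2}}=\frac\beta Q\le\frac\beta r,\qquad \Big(\frac{q^m}{N^r}\Big)^{1/2}\le n^{-\varepsilon r/4}\le n^{-3}.$$

By Lemma 4, an advantage of $n^{-2}$ would give a circuit of size $n^{O(h)}$ with advantage $n^{-3}/4$ for the LWE problem. For large $C'$ this contradicts Lemma 3. □

## 3. The uniform cost model

Here the $d_{ij}$ are independent and uniform on $[0,1]$. We refer to $i$ as a client and to $j$ as a site.

**Theorem 2.** Assume Hypothesis L and fix $0<\varepsilon<1$. There are constants $c>0$ and $k_0$ such that the following hold for $k_0\le k\le n^{1-\varepsilon}$. Let $\kappa=\min(k,\log n)$.

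(a) Every bounding procedure that runs in $n^{c\kappa/\log\kappa}$ steps satisfies
$$z_B\le(1-n^{-\varepsilon/3})\,z_{IP}\quad\text{a.s.}$$
In particular, every exact algorithm a.s. takes more than $n^{c\kappa/\log\kappa}$ steps.

(b) If $k/\log\log n\to\infty$, then for every polynomial-time bounding procedure there is a constant $A$ such that $z_B\le(1-(\log n)^{-A})\,z_{IP}$ a.s.

*Proof.* The parameters $\beta$ and $2\le r\le\kappa$ will be chosen at the end. Put

$$g=\lfloor k/r\rfloor,\qquad \theta=2^{1-r}\exp(-\pi\beta^2),\qquad\gamma=8^{-r}\exp(-\pi\beta^2).$$

Set aside $k-rg$ *spare* sites. From the other sites form $rN$ disjoint *groups* of size $g$, where $N=\lfloor(n-k)/rg\rfloor\ge n^{\varepsilon/2}$. Let $\xi$ have a row for each client and a column for each group.

We turn $\xi$ into costs. First draw independent signs $\sigma_{ij}=\pm1$. The mean of $\sigma_{ij}$ is $-\cos2\pi\xi_{ij}$ in the first block and $\cos2\pi\xi_{ij}$ in the other blocks.

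Define $t_0$ by $(1-t_0)^g=1/2$. Draw the $g$ costs from client $i$ to group $j$ uniformly, conditional on their minimum being greater than $t_0$ if $\sigma_{ij}=1$, and at most $t_0$ if $\sigma_{ij}=-1$. Draw all other costs uniformly.

*The case $\mathcal U$.* The signs are independent and fair, so we obtain exactly the uniform cost model. The minimum of $k$ uniform variables has mean $1/(k+1)$ and second moment at most $2/(k+1)^2$. Lemma 1(b) and a union bound give

$$\Pr\nolimits_{\mathcal U}\Big(z_{IP}\le(1-\delta)\frac n{k+1}\Big)\le n^k\exp(-\delta^2n/4).\tag{4}$$

*The case $\mathcal P_\beta$.* Condition on $J$. The rows are then independent. In each row, deleting any one entry indexed by $J$ leaves independent uniform entries, and the entries outside $J$ are independent of those in $J$. So every nonempty product of distinct signs in the row has mean zero, except the product over $J$.

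To find the mean of that product, write each cosine as the average of two exponentials and substitute (1). Only the two terms in which all exponents have the same sign survive, and the mean is $-\theta$. Relative to fair signs, the signs in row $i$ therefore have density

$$1-\theta\prod_{j\in J}\sigma_{ij}.\tag{5}$$

Let $S$ consist of the spare sites and the groups in $J$. Then $|S|=k$. Let $Y_i$ be the cost of serving client $i$ from $S$.

Put $F(t)=(1-t)^g$ and $\phi=\min(F,1-F)$. Given $\sigma_{ij}$, the least cost from $i$ to group $j$ exceeds $t$ with probability $F(t)+\sigma_{ij}\phi(t)$. By (5),

$$\Pr(Y_i>t)=(1-t)^{k-rg}\big(F(t)^r-\theta\,\phi(t)^r\big).\tag{6}$$

We have $\phi=F$ on $[t_0,1]$, and $k+1\le2rg$. Integrating (6),

$$EY_i\le\frac1{k+1}-\theta\int_{t_0}^1(1-t)^k\,dt=\frac{1-\theta\,2^{-(k+1)/g}}{k+1}\le\frac{1-\gamma}{k+1}.\tag{7}$$

By (6), the probability that some $Y_i$ exceeds $L=4\log n/k$ is at most $n^{-3}$. Applying Lemma 1(a) to the variables $\min(Y_i,L)$, we get

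$$\Pr\nolimits_{\mathcal P_\beta}\Big(z_{IP}>\Big(1-\frac\gamma2\Big)\frac n{k+1}\Big)\le n^{-3}+\exp\Big(-\frac{n\gamma^2}{128\log^2n}\Big).\tag{8}$$

*The test.* Let $B$ run in $T$ steps. Given $\xi$, generate the costs, run $B$, and accept if $z_B>(1-\gamma/2)n/(k+1)$. This is a circuit of size $n^h=(nT)^{O(1)}$.

Suppose that $\gamma\ge4n^{-\varepsilon/3}$ and that Theorem 1 applies. Since $z_B\le z_{IP}$ on every instance, (8) shows that the test accepts $\mathcal P_\beta$ with probability $O(n^{-3})$. Hence it accepts $\mathcal U$ with probability $O(n^{-2})$. Also $\gamma^2n\ge16n^{1-2\varepsilon/3}$, so the bound (4) with $\delta=\gamma/4$ is summable. In the uniform cost model, therefore,

$$\frac{z_B}{z_{IP}}\le\frac{1-\gamma/2}{1-\gamma/4}\le1-\frac\gamma4\quad\text{a.s.}$$

For (a), take $r=\lfloor\varepsilon\kappa/20\rfloor$ and $\beta^2=(\varepsilon\log n)/20$. Then $\gamma\ge n^{-0.27\varepsilon}\ge4n^{-\varepsilon/3}$ for large $n$. The logarithm in (2) is at most $\log\kappa$, and $h=O(1+c\kappa/\log\kappa)$. So (2) holds when $c$ is small and $k_0$ is large.

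For (b), $h$ is a constant. Take $\beta=1$ and $r=\lceil2Ch\log\log n\rceil$. Then (2) holds and $\gamma=(\log n)^{-O(1)}$. □

For fixed $k$, the algorithm need not be correct on every instance.

**Theorem 3.** Assume Hypothesis L. There are constants $c>0$ and $k_0$ such that, for each fixed $k\ge k_0$, there is a constant $K$ with the following property. For all large $n$, any algorithm that runs in $n^{ck/\log k}$ steps fails to return an optimal set with probability at least $n^{-K}$.

*Proof.* Use the same construction with $r=k$, and choose $\beta$ so that $\gamma=16(k+1)\sqrt{\log n/n}$. Then $\beta^2\sim(\log n)/2\pi$, and the logarithm in (2) is at most $\log 7k$.

Put $z=(1-\gamma/2)n/(k+1)$. Under $\mathcal U$, (4) gives $z_{IP}>z$ with probability $1-o(1)$. Under $\mathcal P_\beta$, (7) and Lemma 1(a) with $L=1$ give $z_{IP}\le z$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that the algorithm fails. By (5) and the Cauchy–Schwarz inequality, applied for each $J$,

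$$\Pr\nolimits_{\mathcal P_\beta}(\mathcal E)^2\le(1+\theta^2)^n\,\Pr\nolimits_{\mathcal U}(\mathcal E).$$

Since $\theta=2\cdot4^k\gamma$, we have $(1+\theta^2)^n\le n^{K-1}$ for some $K=K(k)$. If $\Pr_{\mathcal U}(\mathcal E)<n^{-K}$, the algorithm therefore also succeeds under $\mathcal P_\beta$ with probability $1-o(1)$. Testing whether it returns a k-set of cost at most $z$ then has advantage $1-o(1)$. For small $c$ and large $k_0$, this contradicts Theorem 1. □

## 4. The graphical model

Now $d_{ij}$ is the distance in $G_n(p)$, taken to be $n$ if there is no path. For a set $S$ of nodes, let $U(S)$ count the nodes outside $S$ with no neighbor in $S$. Then

$$z_{IP}\ge n-k+\min_{|S|=k}U(S),\tag{9}$$

with equality when the diameter is at most 2. A set with $U(S)=0$ is *dominating*. The least size of a dominating set is the *domination number* $\operatorname{dom}(G)$.

**Theorem 4.** Assume Hypothesis L and fix $0<\varepsilon<1$. There are constants $c>0$ and $k_0$ such that the following holds. Suppose that

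$$k\ge k_0,\qquad 3\sqrt{\log n/n}\le p\le1/2,\qquad\varepsilon\le kp\le(\log n)/20,$$

and let $\kappa=\min(k,\log n/\log\log n)$. Then every bounding procedure that runs in $n^{c\kappa/\log\kappa}$ steps has $z_B\le z_{IP}-n^{4/5}/8$ a.s. In particular, every exact algorithm a.s. takes more than $n^{c\kappa/\log\kappa}$ steps.

*Proof.* Take

$$r=\lfloor\kappa/20\rfloor,\qquad\beta^2=(\log n)/100,\qquad g=\lfloor\min(k/r,\ 1/(2p))\rfloor .$$

Then $g\ge1$ and $\varepsilon/2r\le gp\le1/2$. So $u=(1-p)^g$ satisfies $u\ge1/2$ and $1-u\ge\varepsilon/4r$. Put

$$\mu=(1-p)^k,\qquad\gamma=(\varepsilon/8r)^r\exp(-\pi\beta^2),\qquad D=\gamma\mu n.$$

We have $\mu\ge\exp(-2kp)\ge n^{-1/10}$. For large $n$ we also have $r\log(8r/\varepsilon)\le(\log n)/20$, so $\gamma\ge n^{-1/10}$. Hence $D\ge n^{4/5}$. Note also that $k\le\sqrt{n\log n}$.

Among the first $\lfloor n/2\rfloor$ nodes choose $k-rg$ spare nodes and $rN$ groups of size $g$, all disjoint, with $N\ge n^{1/3}$. The other $\lceil n/2\rceil$ nodes index the rows of $\xi$. Draw signs $\sigma_{ij}$ as in Section 3.

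Declare that node $i$ has no neighbor in group $j$ with probability $u+\sigma_{ij}(1-u)$. Otherwise draw its edges to the group as in $G_n(p)$, conditional on there being at least one. Every remaining pair is an edge independently with probability $p$.

Under $\mathcal U$ the graph is $G_n(p)$. By Lemma 1(a), the probability that some k-set has $U(S)<(n-k)\mu-D/8$ is at most $n^k\exp(-D^2/32n)$, which is summable. So (9) gives

$$z_{IP}\ge(n-k)(1+\mu)-D/8\quad\text{a.s.}\tag{10}$$

The probability that the diameter exceeds 2 is at most $n^2(1-p^2)^{n-2}\le n^{-6}$.

Under $\mathcal P_\beta$, condition on $J$, and let $S$ consist of the spare nodes and the groups in $J$. By (5), a node that indexes a row has no neighbor in $S$ with probability

$$(1-p)^{k-rg}\big(u^r-\theta(1-u)^r\big)\le(1-\gamma)\mu .$$

For the other nodes outside $S$ the probability is $\mu$. These events are independent, and $EU(S)\le(n-k)\mu-D/2$. Hence $U(S)\le(n-k)\mu-D/4$, except with probability $\exp(-D^2/8n)$.

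Let the test accept if the diameter is at most 2 and $z_B>(n-k)(1+\mu)-D/4$. By the equality case of (9), it accepts $\mathcal P_\beta$ with probability at most $\exp(-D^2/8n)$. The logarithm in (2) is at most $\log5\kappa$, so Theorem 1 applies for small $c$ and large $k_0$. Thus the test a.s. rejects $G_n(p)$. Since the diameter is a.s. at most 2, the theorem follows from (10). □

With less noise, the hidden set can be made to dominate every node.

**Theorem 5.** Assume Hypothesis L, fix $0<\varepsilon<1$, and let $n^{\varepsilon-1}\le p\le1/2$. There is a constant $A$ such that the following holds for $1\le h\le\log n/(A\log\log n)$. If an algorithm runs in $n^h$ steps and returns a lower bound on $\operatorname{dom}(G)$ for every graph $G$, then on $G_n(p)$ it a.s. returns at most

$$A\,h\,\log\log n\ \log(h\log\log n)\,/\,p.$$

On the other hand, $\operatorname{dom}(G_n(p))\ge(\varepsilon\log n)/4p$ a.s.

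Enumeration in $n^h$ steps rules out dominating sets of size up to $\Omega(h)$, once $h$ exceeds a constant. For $p=1/2$, the theorem is therefore tight up to a factor $O((\log\log n)^2)$.

*Proof.* Take $r=\lceil A'h\log\log n\rceil$ for a large constant $A'$, and let

$$\beta^2=1/(10\log n),\qquad g=\lceil\log(4r)/p\rceil .$$

Then $u=(1-p)^g\le1/4r$. Let $I\subset\mathbb R/\mathbb Z$ be the arc of length $u$ centered at $1/2r$.

Split the nodes into nearly equal classes $V_0,V_1,V_2$, with indices modulo 3. In each class choose $rN$ disjoint groups of size $g$, with $N\ge n^{\varepsilon/2}$. We use three independent matrices $\xi^0,\xi^1,\xi^2$. The columns of $\xi^a$ are the groups in $V_a$, and its rows are the nodes of $V_{a+1}$. The three matrices thus govern disjoint sets of pairs of nodes.

If $\xi^a_{ij}\in I$, node $i$ gets no neighbor in group $j$. Otherwise we draw its edges to the group conditional on there being at least one. All other pairs are treated as in $G_n(p)$. When the matrices are uniform, the resulting graph is $G_n(p)$.

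Suppose instead that all three matrices are drawn from $\mathcal P_\beta$, and let $S$ be the union of the $3r$ hidden groups. If a node $i\in V_{a+1}$ has no neighbor in $S$, then all $r$ terms on the left of (1) for $\xi^a$ lie in $I$. Their sum is within $ru/2\le1/8$ of $1/2$, so $|e_i|\ge3/8$. This has probability at most $2\exp(-9\pi/64\beta^2)\le2n^{-4}$. Hence $\operatorname{dom}(G)\le3rg$ with probability at least $1-2n^{-3}$.

Let the test accept if the algorithm returns more than $3rg$. It has size $n^{O(h)}$. If $A$ is large in terms of $A'$, then $r\le\log n$ and the logarithm in (2) is at most $4\log\log n$. So Theorem 1 applies. Replacing the matrices by uniform ones, one at a time, we find that the test accepts $G_n(p)$ with probability at most $3n^{-2}+2n^{-3}$. Since $3rg\le6r\log(4r)/p$, the first assertion follows.

For the second, let $k\le(\varepsilon\log n)/4p$, so that $\mu=(1-p)^k\ge n^{-\varepsilon/2}$. By Lemma 1(b),

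$$\Pr\Big(\min_{|S|=k}U(S)\le(n-k)\mu/2\Big)\le n^k\exp(-(n-k)\mu/8).\tag{11}$$

This is summable because $k\log n\le n^{1-\varepsilon}\log^2n$. □

**Corollary 1.** Assume Hypothesis L. Let $n^{\varepsilon-1}\le p\le1/2$ for a fixed $\varepsilon>0$, and let $(\log\log n)^2\le kp=o(\log n)$. Then every polynomial-time bounding procedure satisfies

$$z_B\le z_{LP}=n-k\quad\text{a.s.},$$

whereas $z_{IP}\ge z_{LP}+n^{1-o(1)}$ a.s.

*Proof.* We always have $z_{LP}\ge n-k$, because $\sum_iy_{ii}\le k$. By Lemma 1(b), every degree is a.s. at least $n/k$, and then the solution $x_j=k/n$ attains $n-k$. The bound on $z_{IP}$ follows from (9) and (11), since $\mu\ge\exp(-2kp)=n^{-o(1)}$.

Finally, $z_B>n-k$ implies $\operatorname{dom}(G)>k$. Apply Theorem 5, with $h$ constant, to the algorithm that returns $k+1$ in this case and 0 otherwise. □

## 5. The simple plant location problem

In this problem any nonempty set of sites may be opened, at a fixed cost $f$ per site. We use the range of $f$ in Theorem 11 of [1].

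**Theorem 6.** Assume Hypothesis L. In the uniform cost model, let $n^{\varepsilon-1}\le f\le n^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$. There is a constant $c>0$ such that every exact algorithm for the simple plant location problem a.s. takes more than $n^{c\log n/\log\log n}$ steps.

*Proof.* Let the positive integer $k$ minimize $n/(k+1)+kf$, and let $z^*$ be the minimum. Then $k\sim\sqrt{n/f}$ and $z^*\sim2kf\sim2n/k$. For large $n$, both $k$ and $3k$ lie between $\log n$ and $n^{1-\varepsilon/3}$.

Use the construction and parameters of Theorem 2(a), with this $k$ and with $\varepsilon/3$ in place of $\varepsilon$. Under $\mathcal P_\beta$, (8) shows that with probability $1-O(n^{-3})$ the optimum is at most

$$z^*-\frac{\gamma n}{2(k+1)}\le(1-\gamma/5)z^* .$$

Under $\mathcal U$, opening more than $3k$ sites costs more than $z^*$. Applying (4) with $\delta=\gamma/10$ to each size up to $3k$ shows that the optimum is a.s. at least $(1-\gamma/10)z^*$.

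Let the test accept if the algorithm stops within the stated time and returns more than $(1-\gamma/5)z^*$. It accepts $\mathcal P_\beta$ with probability $O(n^{-3})$. By Theorem 1 it a.s. rejects $\mathcal U$, so the algorithm a.s. does not stop in time. □

## 6. Conclusion

Under Hypothesis L, the difficulty that [1] found for branch and bound in the uniform cost and graphical models is shared by every exact algorithm. For $k$ large but fixed, or slowly growing, the exponent of complete enumeration can be reduced by at most a factor $O(\log k)$. The planar Euclidean model of [1] behaves differently. Branch and bound needs $n^{\Omega(k)}$ nodes there too, but every planar instance can be solved with $n^{O(\sqrt k)}$ operations [6].

Our results are conditional, and they leave three questions open.

(i) Our exponent stops growing when $k$ is about $\log n$. Is the time $n^{k^{\Omega(1)}}$ when $k$ is a power of $n$?

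(ii) The relative gaps that we prove unavoidable for the k-median problem tend to zero. When $k$ is a large power of $n$, can any polynomial-time bound improve on the factor 2 of the LP relaxation in the uniform cost model?

(iii) Can the failure probability $n^{-K}$ in Theorem 3 be replaced by a constant?
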